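# Mean exit times distinguish fixed from changing connectivity in saturating neural mass models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intermittent cortical rhythms are attributed either to noise, which moves a fixed network among semi-stable states, or to changes of connectivity, which carry the network through bifurcations. Cooray, Rosch and Friston asked whether transition statistics can separate these accounts, and proposed inferring connectivity from mean exit times. We prove that both are possible in principle, from one spontaneous EEG channel and without linearisation or weak coupling. We assume saturating couplings, distinct synaptic kernels and white sensor noise. Every population must receive its own noise and contribute to the channel. The connectivity may be any bounded stationary process independent of the neuronal noise, or it may follow the activity through a noisy slow variable. The data are the exact mean exit times of the amplitude envelope from its low state, for all filters close to a given one. If a fixed network reproduces these data, then the connectivity is constant and equal to that of the fixed network. The number of populations, their kernels, noise amplitudes and sigmoid shapes need not be known. When they are known, $2r+1$ suitably generic mean exit times determine $r$ fixed connections globally. The proofs rest on a two-term law for exit times at high thresholds and on a causality sum rule.

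# Introduction

Neural mass models describe a cortical column by a few populations, each of which filters its synaptic input and passes the result through a sigmoid [1,2]. Dynamic causal modelling usually fits them to spontaneous activity by linearising about a fixed point [3]. This discards the transitions between modes of activity that characterise seizures and beta bursts.

There are two established accounts of such transitions [4]. In one, the connectivity is fixed and noise switches the network between coexisting attractors. In the other, slow variables alter the parameters until a bifurcation is crossed [5,6]. Evidence has been sought in the distributions of seizure and interictal durations [7], and in the scaling of amplitude and frequency at seizure onset and offset [8]. These signatures support particular models. They do not exclude a different, perhaps much larger, network that produces the same statistics by the other mechanism.

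Cooray, Rosch and Friston [9] approximated the amplitude dynamics of a weakly coupled canonical microcircuit by a one-dimensional gradient flow. They combined this with Kramers' formula to estimate connectivity from simulated mean exit times. Their work raises two questions. Do exit times determine the connectivity, given that the first-order potential contains only the self-connections? And can transition statistics decide between the two accounts above? They pose the second question explicitly, and suggest comparing models in which connectivity does and does not change.

Existing results do not settle these questions. Exit time distributions have been used to reconstruct one-dimensional diffusions [10], and mean burst durations to infer one-dimensional envelope dynamics [11]. EEG spectra can leave most parameters of a population model poorly determined [12]. A reparametrised Jansen–Rit model is locally identifiable in the absence of noise [13]. For partially observed stochastic systems, exact identifiability analyses have been given for linear and near-linear models [14]. Global uniqueness of weights is classical for deterministic sigmoid networks with known inputs [15]. None of these identifiability results excludes a hidden process acting on the connections.

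Here we answer both questions for the full stochastic equations, under assumptions (H1)–(H4) below. The principal restrictions are that the couplings saturate, that the kernels are distinct, and that every population is noisy and visible to a noisy sensor. Within this class, no fixed network of any size reproduces the mean exit times of a changing network on a neighbourhood of filters. Exogenous changes may be slow or fast, periodic or random, and need not be Markovian or ergodic. The results concern exact statistics, and we give no bound on the length of recording required.

# Methods

The argument has four steps:

- Show that exit times near one filter and threshold determine exit times for all filters and thresholds.
- Expand the logarithm of the exit time at high thresholds. The first term gives the synaptic kernels. The second is the largest value of a linear functional of the connectivity.
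- Use causality to show that this functional cannot have the same sign for all filters. This fixes the mean connectivity.
- Use filters that make one saturated population switch at a chosen instant. This excludes fluctuations about the mean.

Statements are given in this section, and the longer derivations in the Appendix.

## Equations of motion

Consider $n$ populations with potentials $q_i$ and currents $p_i$, and write $x=(q,p)$. The dynamics are

$$dq_i=p_i\,dt,\qquad dp_i=\Big[-2\gamma_ip_i-\omega_i^2q_i+\sum_j g_{ij}(t)F_j(x)\Big]dt+\sigma_i\,dW_i, \qquad \text{Eq. 1}$$

where $F_j(x)=S_j(q_j)+\mu P_j(p_j)$. The recorded channel is

$$dy=\sum_i q_i\,dt+\sigma_0\,dW_0. \qquad \text{Eq. 2}$$

The $W_i$ are independent two-sided Brownian motions. We write $W=(W_1,\dots,W_n)$ and $G(t)=(g_{ij}(t))$. The real constant $\mu$ is arbitrary, but is the same in all models that are compared. A *model* is a solution of these equations with the following properties.

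**(H1)** $0<\gamma_i\le\omega_i$, the pairs $(\gamma_i,\omega_i)$ are distinct, and $\sigma_0,\dots,\sigma_n>0$.

**(H2)** $S_j$ and $P_j$ are Lipschitz and tend to $\pm1$ at $\pm\infty$. They need not be odd or monotone.

**(H3)** $G$ is a bounded measurable process. The processes $x$, $G$ and the increments of $W$ are jointly stationary on $\mathbb R$, and $W_0$ is independent of them.

**(H4)** Let $\mathcal G$ be the support of the law of $G$ in $L^1_{\rm loc}$. For each path $\Gamma\in\mathcal G$, bounded interval $I$ and $\delta>0$, there is $c>0$ such that

$$\mathbb P\Big(\int_I|G-\Gamma|\,dt<\delta\ \Big|\ W\Big)\ge c\quad\text{almost surely.}$$

The last assumption says that the neuronal noise cannot rule out an otherwise possible history of the connectivity. It holds automatically when $G$ is independent of $W$. It also holds for activity-dependent connectivity of the form

$$G(t)=\Theta(\xi(t)),\qquad d\xi=[-\gamma_\xi\xi+U(x,\xi)]\,dt+\sigma_\xi\,dW_\xi, \qquad \text{Eq. 3}$$

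as shown in Appendix A5. Here $\xi\in\mathbb R^d$, $\Theta$ and $U$ are bounded and Lipschitz, $W_\xi$ is a further independent Brownian motion, and $\gamma_\xi,\sigma_\xi>0$ may be arbitrarily small. A model is *fixed* if $G$ is a deterministic constant.

Eq. 1 is the model of [9] with explicit damping, noise and saturation. We have absorbed a lead field with nonzero weights $a_i$ into the potentials. In the notation of [9], our connections are $\varepsilon\omega_i^2a_i\,\mathrm{sgn}(a_j)g_{ij}$ and our $\mu$ is $\mu/\varepsilon$. Since $S_j$ and $P_j$ are arbitrary on bounded intervals, the self-connected population that generates the multistable examples of [9] is included on any bounded region of phase space.

## Amplitude envelope and exit times

A *filter* is a smooth function of compact support. A *detector* is a complex filter $\psi=f+i\tilde f$ for which the real functions $f,\tilde f,f',\tilde f'$ are linearly independent. A typical example is a windowed complex sinusoid. The envelope is

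$$R(t)=|Z(t)|,\qquad Z(t)=\int\psi(u-t)\,dy(u),$$

and the column is in its low amplitude state when $R<h$.

Identify $\mathbb C$ with $\mathbb R^2$ and let $e_\theta=(\cos\theta,\sin\theta)$. The sensor noise gives $(Z,\dot Z)$ a positive continuous density $\rho(z,w)$. The rate of exits from the low state is given by Rice's formula [16],

$$\nu_\psi(h)=h\int_0^{2\pi}\!\!\int_{\mathbb R^2}(w\cdot e_\theta)^+\rho(he_\theta,w)\,dw\,d\theta. \qquad \text{Eq. 4}$$

The area formula proves this for almost every $h$, and we use this continuous version for every $h>0$. The mean exit time, meaning the mean duration of a stay in the low state, is its occupancy divided by the exit rate:

$$T_\psi(h)=\frac{\mathbb P(R<h)}{\nu_\psi(h)}.$$

**Lemma 1.** *Fix a detector $\psi_0$ and a threshold $h_0>0$. Suppose two models have the same $T_\psi(h_0)$ for all detectors in a ball about $\psi_0$, in any norm. Then they have the same $T_\psi(h)$ for all detectors and thresholds.*

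The proof is in Appendix A1. The threshold $h_0$ may lie between two semi-stable states. High thresholds are used only within the proofs.

## Exit times at high thresholds

Let $\chi_i(s)=s^2+2\gamma_is+\omega_i^2$, and let $K_i$ be the causal synaptic kernel with Laplace transform $1/\chi_i$. By (H1), the $\chi_i$ are pairwise coprime and their roots lie in the open left half-plane. For a real filter $f$, define

$$\varphi_i(t)=\int K_i(u-t)f(u)\,du,\qquad m_i(t)=\sigma_i^2\int K_i(t-u)\varphi_i(u)\,du.$$

Thus $\chi_i(-\partial)\varphi_i=f$ and $\chi_i(\partial)m_i=\sigma_i^2\varphi_i$. The function $\varphi_i$ is the sensitivity of $\int f\,dy$ to input at population $i$. The function $m_i$ is the shape that $q_i$ takes when $\int f\,dy$ is very large. In the uncoupled network, $\int f\,dy$ has variance

$$v(f)=\frac1{2\pi}\int|\hat f(\omega)|^2\Big[\sigma_0^2+\sum_i\frac{\sigma_i^2}{|\chi_i(i\omega)|^2}\Big]d\omega. \qquad \text{Eq. 5}$$

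We write $v(f,\tilde f)$ for the associated bilinear form.

Call $f$ *regular* if $m_j(t)m_j'(t)\neq0$ for all $j$, at almost every $t$ where the vector $\varphi(t)$ is nonzero. For a bounded matrix path $\Gamma$, put

$$s_j=\mathrm{sgn}\,m_j+\mu\,\mathrm{sgn}\,m_j',\qquad \ell_f(\Gamma)=\sum_{i,j}\int\varphi_i(t)\Gamma_{ij}(t)s_j(t)\,dt,\qquad b(f)=\sup_{\Gamma\in\mathcal G}\ell_f(\Gamma).$$

**Theorem 1.** *Let $\psi=f+i\tilde f$ be a detector, in a model satisfying (H1)–(H4). As $h\to\infty$:*

*(i) $\log T_\psi(h)=h^2/(2v_{\max})+O(h)$, where $v_{\max}=\max_\theta v(f\cos\theta+\tilde f\sin\theta)$.*

*(ii) If $f$ is regular, $v(f,\tilde f)=0$ and $v(\tilde f)<v(f)$, then*

$$\log T_\psi(h)=\frac{h^2}{2v(f)}-\frac{b(f)}{v(f)}\,h+o(h). \qquad \text{Eq. 6}$$

The proof is in Appendix A2. Every nonzero regular $f$ occurs in a detector of type (ii). To construct one, take two translates of $f$ so that all three supports are disjoint, and let $\tilde f$ be a small nonzero combination of them with $v(f,\tilde f)=0$.

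Eq. 6 takes the place of Kramers' formula. It holds at any coupling strength and does not involve the shapes of the sigmoids. For a fixed network, its second term is linear in the entire connectivity matrix. This is akin to the logarithmic susceptibility of escape rates to a weak force [17]. Here saturation makes the coupling weak relative to a large fluctuation.

## Sensitivity to connectivity

For a changing network, $b(f)$ is a supremum, and so gives only an inequality for each history. The next lemma turns these inequalities into equalities.

**Lemma 2.** *If a constant matrix $\Delta$ satisfies $\ell_f(\Delta)\le0$ for every regular $f$, then $\Delta=0$.*

In other words, every alteration of a fixed connectivity makes large bursts of some shape more frequent. The reason is a sum rule of the kind introduced by Bode for feedback amplifiers [18].

**Lemma 3.** *If a bounded measurable matrix path $\Delta$ satisfies $\ell_f(\Delta)=0$ for every regular $f$, then $\Delta(t)=0$ almost everywhere.*

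Both lemmas are proved in Appendix A3.

## Bifurcations and semi-stable states

**Theorem 2.** *Consider two models satisfying (H1)–(H4), with the same $\mu$. The first is fixed, with connectivity $G_0$, and the second has connectivity $G(t)$. Their numbers of populations, kernels, noise amplitudes and sigmoids may differ. Suppose that, at one threshold, their mean exit times agree for all detectors in some ball about a detector.*

*Then the models have the same $n$ and $\sigma_0$. After relabelling the populations, they have the same $(\gamma_i,\omega_i,\sigma_i)$, and almost surely*

$$G(t)=G_0\quad\text{for almost every }t.$$

*Proof.* By Lemma 1, all the mean exit times agree. Apply Theorem 1(i) to $f+i\epsilon\tilde f$, where $\tilde f$ is a distant translate of $f$, and let $\epsilon\to0$. This shows that the models have the same $v(f)$ for every $f$. Taking long windowed sinusoids in Eq. 5, they have the same rational function

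$$\sigma_0^2+\sum_i\frac{\sigma_i^2}{\chi_i(s)\chi_i(-s)}.$$

Its poles in the left half-plane are exactly the roots of the $\chi_i$. By (H1), a root $\lambda$ belongs to the quadratic $(s-\lambda)(s-\bar\lambda)$, so the poles determine $n$ and the $\chi_i$. The principal parts give the $\sigma_i$, and the value at infinity gives $\sigma_0$. After relabelling, the models therefore have the same regular filters and the same functionals $\ell_f$.

Theorem 1(ii) now gives $b(f)=\ell_f(G_0)$ for the second model. Since $G\in\mathcal G$ almost surely, each regular $f$ satisfies

$$\ell_f(G-G_0)\le0\quad\text{almost surely.} \qquad \text{Eq. 7}$$

The matrix $\bar G=\mathbb E\,G(t)$ is constant by stationarity. Taking expectations gives $\ell_f(\bar G-G_0)\le0$, so $\bar G=G_0$ by Lemma 2. The nonpositive random variable in Eq. 7 then has mean zero, and hence vanishes almost surely.

For any event $E$, Lemma 3 now applies to the deterministic path $t\mapsto\mathbb E[1_E(G(t)-G_0)]$. It follows that $\int_I(G-G_0)\,dt=0$ almost surely for each bounded interval $I$. Using intervals with rational endpoints completes the proof. ∎

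Thus a model of this class whose connectivity moves through a bifurcation never has the same exit times as a fixed multistable one. Taking both models to be fixed shows that exit times determine all $n^2$ connections, with their signs and directions. There is no exceptional set of connectivity matrices.

## Inversion from finitely many exit times

**Theorem 3.** *Fix $n$, $\mu$, and kernels, noise amplitudes and sigmoids satisfying (H1) and (H2). Let the constant connectivity range over an $r$-dimensional linear space $\mathcal L$ of matrices. For any detector $\psi_0$ and threshold $h_0>0$, there is a finite-dimensional real space of filters $\mathcal V\ni\psi_0$ with the following property. For Lebesgue almost every choice of $\psi_1,\dots,\psi_{2r+1}$ in a sufficiently small ball about $\psi_0$ in $\mathcal V$, the map*

$$G\mapsto\big(T_{\psi_1}(h_0),\dots,T_{\psi_{2r+1}}(h_0)\big)$$

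*is injective on all of $\mathcal L$.*

The proof is in Appendix A4. The dimension count follows an idea used by Sontag for deterministic systems [19]. For a fully connected column of four populations, 33 mean exit times suffice, all defined from the same channel at one noise level. On a compact set of connectivities the inverse map is continuous, so convergent estimates of these times give convergent estimates of $G$.

## Discussion

Under (H1)–(H4), the model comparison proposed in [9] has an unambiguous answer. A fixed network fits the exact mean exit times only if the true connectivity is constant, and it then has the true connectivity. Adding populations or reshaping the sigmoids cannot rescue a fixed model of a changing network. This information is not generally available after linearisation. The linearised spectrum of one channel is a rational function with at most $4n+1$ coefficients, which is fewer than the number of connections when $n\ge5$.

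Some restriction on feedback, such as (H4), is necessary. Take $\mu=0$, $S_j=\tanh$ and $g_{ij}(t)=g_{ij}\tanh(2q_j)/\tanh(q_j)$. This connectivity is bounded and changes with time, yet the network is identical to a fixed one with sigmoid $\tanh 2q$. Eq. 3 covers feedback through a slow variable with any positive amount of noise. We have not treated slow feedback without noise.

There are further limits. The proofs do not cover populations that are invisible to the sensor or receive no noise, both of which occur in common implementations of the canonical microcircuit. Nor do they cover changes in parameters other than connectivity. Theorem 2 detects change, but does not show that the change crosses a bifurcation, or distinguish two changing networks from each other.

Finally, the argument uses Gaussian noise and saturation at arbitrarily large amplitudes, which it reaches by analytic continuation. Models that are distinct in this sense may be difficult to separate with a finite recording. The next step is to find detectors for which the inversion is well conditioned. The proof of Lemma 2 suggests candidates, since for a fixed network it uses only a windowed tone together with one of its harmonics.

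## Appendix

Throughout, $c$ and $C$ denote positive constants that may change between lines. Apply variation of constants to Eq. 1 and let the initial time tend to $-\infty$. By stationarity the initial term tends to zero in probability, leaving

$$q_i(t)=\int K_i(t-u)\big[\sigma_i\,dW_i(u)+(GF(x))_i(u)\,du\big]. \qquad \text{Eq. A1}$$

The same formula with $K_i'$ gives $p_i$. Hence $\int f\,dy=N(f)+B(f)$, where

$$N(f)=\sigma_0\int f\,dW_0+\sum_i\sigma_i\int\varphi_i\,dW_i,\qquad B(f)=\int\varphi^{\mathsf T}GF(x)\,dt.$$

Here $N(f)$ is Gaussian with variance $v(f)$, and $|B(f)|\le C\|\varphi\|_{L^1}$.

The vector $X=(Z(0),\dot Z(0))\in\mathbb R^4$ corresponds to the filters $f,\tilde f,-f',-\tilde f'$. Write $X=X_0+X_1+X_2$ for its sensor noise, neuronal noise and bounded parts, and put $Y=X_1+X_2$. The vector $X_0$ is independent of $(x,G,W)$. It has a nondegenerate Gaussian density $\mathcal N_\psi$, because $\psi$ is a detector. Therefore

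$$\rho(z,w)=\mathbb E\,\mathcal N_\psi\big((z,w)-Y\big). \qquad \text{Eq. A2}$$

### A1. Analytic dependence on the detector

Let $\mathcal V$ be a finite-dimensional real space of filters, with coordinates $\alpha$. Its detectors form an open subset. The covariance of $X_0$ is polynomial in $\alpha$. Also $Y=\sum_k\alpha_kY^k$, where $\mathbf Y=(Y^k)$ is the sum of a Gaussian vector and a bounded vector.

Let $\alpha$ be complex and within $\delta$ of the coordinates of a detector. For small $\delta$, the inverse covariance is bounded and its real part is uniformly positive definite. Since $|\mathrm{Im}\,Y|\le C\delta|\mathbf Y|$,

$$\big|\mathcal N_\psi((z,w)-Y)\big|\le C\exp\big(-c\,|(z,w)-\mathrm{Re}\,Y|^2+C\delta^2|\mathbf Y|^2\big).$$

For small $\delta$, we have $\mathbb E[(1+|\mathbf Y|)e^{C\delta^2|\mathbf Y|^2}]<\infty$. The integrals defining $\nu_\psi(h_0)$ and $\mathbb P(R<h_0)$ thus converge absolutely, with locally uniform bounds, and are holomorphic in $\alpha$. As $\nu_\psi>0$, the function $T_\psi(h_0)$ is real analytic on the detectors in $\mathcal V$.

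Given another detector $\psi_1$, choose a detector $\psi_*$ whose support is disjoint from those of $\psi_0$ and $\psi_1$. The segments from $\psi_0$ to $\psi_*$ and from $\psi_*$ to $\psi_1$ consist of detectors, as one sees by restricting to the support of $\psi_*$. Equality of exit times near $\psi_0$ therefore continues to $\psi_1$ within the span of the three filters. Finally, $T_\psi(h)=T_{h_0\psi/h}(h_0)$. This proves Lemma 1. ∎

### A2. Exit times at high thresholds

Multiplying $\psi$ by a phase does not change $R$. We may therefore assume, in both parts of Theorem 1, that $(N(f),N(\tilde f))$ has covariance $\Sigma=\mathrm{diag}(v,\tilde v)$ with $v\ge\tilde v$.

*A2.1 Change of measure*

For $\lambda\in\mathbb R^2$, put $f_\lambda=\lambda_1f+\lambda_2\tilde f$ and

$$d\mathbb Q_\lambda=\exp\big(N(f_\lambda)-\tfrac12\lambda^{\mathsf T}\Sigma\lambda\big)\,d\mathbb P.$$

By the Cameron–Martin theorem, this adds deterministic drifts to the Brownian motions. The density factorises, so $W_0$ remains independent of $(x,G,W)$.

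The mean of $X_0+X_1$ becomes $(\Sigma\lambda,M\lambda)$, where $M$ is the covariance of its last two components with its first two. Translation invariance of $v$ gives $M_{11}=-v(f',f)=0$. Let $X_1^\circ$ be $X_1$ minus its new mean, and put $Y^\circ=X_1^\circ+X_2$. The law of $X_1^\circ$ under $\mathbb Q_\lambda$ does not depend on $\lambda$. Choose $R_0$ such that

$$E_0=\{|X_1^\circ|+\|X_2\|_\infty\le R_0\}$$

has $\mathbb Q_\lambda$-probability at least $3/4$.

Now use $N(f_\lambda)=\lambda\cdot Z(0)-B(f_\lambda)$ and integrate out $X_0$. This expresses $\rho$ as an expectation under $\mathbb Q_\lambda$. At the point $z=\Sigma\lambda$, the expression is

$$\rho(z,w)=e^{-z^{\mathsf T}\Sigma^{-1}z/2}\ \mathbb E_{\mathbb Q_\lambda}\Big[e^{B(f_\lambda)}\,\mathcal N_\psi\big((0,w-M\lambda)-Y^\circ\big)\Big]. \qquad \text{Eq. A3}$$

*A2.2 Saturation*

Suppose $f$ is regular. Let $\lambda=(L,L\epsilon)$, along any sequence with $|L|\to\infty$ and $\epsilon\to0$. We claim that

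$$\limsup\frac{\log\mathbb E_{\mathbb Q_\lambda}[(1+|Y^\circ|)e^{B(f_\lambda)}]}{|L|}\le b(f)\le\liminf\frac{\log\mathbb E_{\mathbb Q_\lambda}[1_{E_0}e^{B(f_\lambda)}]}{|L|}. \qquad \text{Eq. A4}$$

Let $m$ and $\tilde m$ correspond to $f$ and $\tilde f$. By Eq. A1,

$$x=L(m,m')+L\epsilon(\tilde m,\tilde m')+x^\circ+O(1),$$

where the last term is uniformly bounded. The process $x^\circ$ is a function of $W$. Under $\mathbb Q_\lambda$ it is a continuous centred Gaussian process whose law does not depend on $\lambda$.

Fix a bounded interval $I$, and let $E_1=\{\sup_I|x^\circ|\le|L|^{2/3}\}$. The Gaussian tail bound for suprema gives $\mathbb Q_\lambda(E_1^c)\le Ce^{-c|L|^{4/3}}$. At each $t\in I$ where all $m_j$ and $m_j'$ are nonzero, (H2) gives $\mathrm{sgn}(L)F_j(x(t))\to s_j(t)$ uniformly on $E_1$. Regularity and dominated convergence then give, uniformly on $E_1$,

$$\Big|\frac{B(f_\lambda)}{|L|}-\ell_f(G)\Big|\le C\int_{I^c}|\varphi|\,dt+o(1).$$

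For the first inequality of Eq. A4, use $\ell_f(G)\le b(f)$ on $E_1$. The contribution of $E_1^c$ is negligible, by $|B(f_\lambda)|\le C|L|$ and the Cauchy–Schwarz inequality. Then let $I$ increase to $\mathbb R$.

For the second inequality, fix $\Gamma\in\mathcal G$ and let $E_2=\{\int_I|G-\Gamma|\,dt<\delta\}$. The events $E_0,E_1$ depend only on $W$, and the change of measure depends only on $W$ and the independent $W_0$. Thus (H4) gives, for large $|L|$,

$$\mathbb Q_\lambda(E_0\cap E_1\cap E_2)\ge c\,\mathbb Q_\lambda(E_0\cap E_1)\ge c/2.$$

On this intersection,

$$B(f_\lambda)/|L|\ge\ell_f(\Gamma)-C\delta-C\int_{I^c}|\varphi|\,dt-o(1).$$

Take the lower limit, let $\delta\to0$ and $I\uparrow\mathbb R$, and take the supremum over $\Gamma$. This proves Eq. A4.

*A2.3 Integration over the threshold*

Put $z=he_\theta$, so that $\lambda=(h\cos\theta/v,\ h\sin\theta/\tilde v)$ and

$$z^{\mathsf T}\Sigma^{-1}z=\frac{h^2}{v}+h^2\sin^2\theta\Big(\frac1{\tilde v}-\frac1v\Big).$$

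Substituting Eq. A3 in Eq. 4 and integrating over $w$ gives, for $h\ge1$,

$$\nu_\psi(h)\le Ch^2\int_0^{2\pi}e^{-z^{\mathsf T}\Sigma^{-1}z/2}\ \mathbb E_{\mathbb Q_\lambda}\big[(1+|Y^\circ|)e^{B(f_\lambda)}\big]\,d\theta.$$

For a lower bound, keep only $|\theta|\le h^{-2}$ and $w\in M\lambda+[2,3]\times[0,1]$. Since $M_{11}=0$, we have $w\cdot e_\theta\ge1$ there for large $h$. On $E_0$, the factor $\mathcal N_\psi$ in Eq. A3 is bounded below. Hence

$$\nu_\psi(h)\ge\frac ch\,e^{-h^2/(2v)}\inf_{|\theta|\le h^{-2}}\mathbb E_{\mathbb Q_\lambda}\big[1_{E_0}e^{B(f_\lambda)}\big].$$

Since $|B(f_\lambda)|\le Ch$ and $\mathbb P(R<h)\to1$, these two bounds prove part (i).

In part (ii), $\tilde v<v$. Angles with $|\sin\theta|\ge h^{-1/3}$ then contribute at most $\exp(-h^2/(2v)-ch^{4/3}+Ch)$ to the upper bound. At the remaining angles, $|L|=(1+o(1))h/v$ and $\epsilon\to0$ uniformly. Eq. A4 holds along every such sequence, and so applies uniformly in both bounds. Therefore

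$$\log\nu_\psi(h)=-\frac{h^2}{2v}+\frac{b(f)}{v}h+o(h),$$

which proves Theorem 1. ∎

### A3. Filters that resolve the connectivity

*A3.1 Regular filters*

Put $D=\prod_i\chi_i$ and $D_i=D/\chi_i$. For a bounded open interval $J$, let $\mathcal A(J)$ consist of the smooth functions on $\mathbb R$ that vanish outside $J$ and are real analytic in $J$. This space is closed under differentiation and under multiplication by polynomials or sinusoids. It contains a translated and rescaled copy $\beta_J$ of the bump $\beta(t)=\exp(-1/(1-t^2))$, $|t|<1$.

Let $\eta$ be a finite sum of such functions on disjoint intervals, and set $f=D(-\partial)\eta$. Then $\varphi_i=D_i(-\partial)\eta$, which vanishes outside the intervals on which $\eta\not\equiv0$.

This filter is regular. On each such interval $m_j$ is analytic, so it suffices to show that $m_j'\not\equiv0$ there. Otherwise $\varphi_j=\chi_j(\partial)m_j/\sigma_j^2$ would be constant, and hence zero, since it vanishes at the endpoints. Then $D_j(-\partial)\eta=0$ with zero initial data, which forces $\eta\equiv0$ on that interval.

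*A3.2 Pure tones and the sum rule*

Assume the hypothesis of Lemma 2. We first extend it to periodic filters. For a nonconstant periodic trigonometric polynomial $f$, let $\varphi_i$ and $m_i$ be the periodic solutions of their differential equations. Define

$$k_j=\sum_i\Delta_{ij}\varphi_i,\qquad \Lambda(f)=\text{time average of }\sum_jk_js_j.$$

Choose a trigonometric polynomial $\zeta$ with $D(-\partial)D(\partial)\zeta=f$, and put $\zeta_\tau(t)=\beta(t/\tau)\zeta(t)$. The filter $f_\tau=D(-\partial)D(\partial)\zeta_\tau$ is regular by A3.1. Its associated functions are

$$\varphi_i^\tau=D_i(-\partial)D(\partial)\zeta_\tau,\qquad m_i^\tau=\sigma_i^2D_i(-\partial)D_i(\partial)\zeta_\tau.$$

These functions and $(m_i^\tau)'$ are supported in $[-\tau,\tau]$. They equal $\beta(t/\tau)$ times their periodic counterparts, with uniform error $O(1/\tau)$. The periodic $m_i$ and $m_i'$ have isolated zeros, so the signs agree outside a fraction of the interval that tends to zero. Thus $\ell_{f_\tau}(\Delta)/\tau\to\Lambda(f)\int\beta$, and $\Lambda(f)\le0$.

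Define

$$\kappa_j(s)=\sum_i\frac{\Delta_{ij}}{\chi_i(s)},\qquad \kappa=\sum_j\kappa_j,\qquad c_j(\omega)=\frac{\sigma_j^2}{|\chi_j(i\omega)|^2}.$$

For $f=\cos\theta$, with $\theta=\omega t$ and $\omega>0$, we have

$$m_j=c_j(\omega)\cos\theta,\qquad k_j=\mathrm{Re}\,\kappa_j(i\omega)\cos\theta+\mathrm{Im}\,\kappa_j(i\omega)\sin\theta.$$

All populations have the same saturated output $s^0=\mathrm{sgn}\cos\theta-\mu\,\mathrm{sgn}\sin\theta$. Consequently,

$$\Lambda(\cos\omega t)=\frac2\pi\,\mathrm{Re}\big[(1+i\mu)\kappa(i\omega)\big]\le0. \qquad \text{Eq. A5}$$

Let $a=(2/\pi)\arctan\mu\in(-1,1)$. The function $s^a\kappa(s)$ is holomorphic in the right half-plane. It is $O(|s|^a)$ at zero and $O(|s|^{a-2})$ at infinity. By Cauchy's theorem, its integral along the imaginary axis vanishes. Since $i^a$ is a positive multiple of $1+i\mu$, conjugate symmetry gives

$$\int_0^\infty\omega^a\,\mathrm{Re}\big[(1+i\mu)\kappa(i\omega)\big]\,d\omega=0. \qquad \text{Eq. A6}$$

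So equality holds in Eq. A5 for every $\omega>0$. The real part in that equation is rational in $\omega$, and therefore vanishes for all real $\omega$. Its even part is $\mathrm{Re}\,\kappa(i\omega)$, whence $\kappa(s)=-\kappa(-s)$. As $\kappa$ has poles only in the left half-plane and vanishes at infinity, $\kappa=0$. By coprimality, every row sum of $\Delta$ is zero. In particular, $\sum_jk_j=0$ for every $f$.

*A3.3 Adding a harmonic*

Take $f=\cos\theta+\epsilon\sin N\theta$ with $N\equiv1\pmod4$. Then

$$m_j=c_j(\omega)\,[\cos\theta+\epsilon r_j\sin N\theta],\qquad r_j=c_j(N\omega)/c_j(\omega).$$

Since $\sum_jk_j=0$, the quantity $\Lambda(f)$ is the average of $\sum_jk_j(s_j-s^0)$. This function has period $\pi$ in $\theta$.

To first order in $\epsilon$, the simple zero of $m_j$ at $\pi/2$ moves by $\epsilon r_j$, and that of $m_j'$ at $0$ moves by $\epsilon Nr_j$. Both are crossings from positive to negative. The unperturbed values of $k_j$ at these points are $\mathrm{Im}\,\kappa_j(i\omega)$ and $\mathrm{Re}\,\kappa_j(i\omega)$. Therefore

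$$\Lambda(f)=\frac{2\epsilon}\pi\sum_j\frac{c_j(N\omega)}{c_j(\omega)}\Big[\mathrm{Im}\,\kappa_j(i\omega)+\mu N\,\mathrm{Re}\,\kappa_j(i\omega)\Big]+o(\epsilon).$$

This is nonpositive for both signs of $\epsilon$, so the sum vanishes. For fixed $\omega$, the sum is a rational function of $N$ with infinitely many zeros, and is thus identically zero. Its terms are proper fractions with pairwise coprime denominators $\chi_j(iN\omega)\chi_j(-iN\omega)$, so each term is zero.

Hence $\mathrm{Im}\,\kappa_j(i\omega)=0$ for all $\omega>0$, which means that $\kappa_j(s)=\kappa_j(-s)$. As before, $\kappa_j=0$, and so $\Delta=0$. This proves Lemma 2. ∎

*A3.4 Switching one population*

We first show that any free motion can be prepared. Given a bounded interval $J_1$ and solutions $u_j$ of $\chi_j(\partial)u_j=0$, there is $\eta_1\in\mathcal A(J_1)$ for which $m_j=u_j$ to the right of $J_1$, for every $j$.

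To see this, consider the linear map from $\eta_1$ to $(m,m')\in\mathbb R^{2n}$ at the right endpoint. If it were not onto, there would be solutions $w_j$ of $\chi_j(-\partial)w_j=0$, not all zero, such that

$$\sum_j\int w_j\,D_j(-\partial)\eta_1\,dt=0\quad\text{for all }\eta_1\in\mathcal A(J_1).$$

Integrating by parts and taking $\eta_1$ to be any polynomial times $\beta_{J_1}$ gives $\sum_jD_j(\partial)w_j=0$. The terms lie in the kernels of the pairwise coprime operators $\chi_j(-\partial)$, so each vanishes. The roots of $D_j(s)$ and $\chi_j(-s)$ lie in opposite half-planes, so each $w_j=0$. This is a contradiction.

Now assume the hypothesis of Lemma 3. Let $J$ be a short interval, choose $J_1$ to its left, and prepare nonzero free motions $u_j$. For $\eta\in\mathcal A(J)$, compare the regular filters generated by $\eta_1+\epsilon\eta$ and by $\eta_1$. By causality, their contributions to $\ell_f(\Delta)$ from $J_1$ are equal. Subtracting, dividing by $\epsilon$ and letting $\epsilon\to0$ gives

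$$\sum_{i,j}\int_J\big(D_i(-\partial)\eta\big)\,\Delta_{ij}\,(\mathrm{sgn}\,u_j+\mu\,\mathrm{sgn}\,u_j')\,dt=0. \qquad \text{Eq. A7}$$

Dominated convergence applies because $u_j$ and $u_j'$ have isolated zeros.

Fix $j$ and $t_0\in J$, and take $u_j(t_0)=0$ and $u_j'(t_0)=1$. If $J$ is shorter than a constant depending only on the kernels, then $u_j'>0$ on $J$ and $\mathrm{sgn}\,u_j=\mathrm{sgn}(t-t_0)$. Subtract Eq. A7 for two switching times $t_0,t_1$, leaving the other motions unchanged:

$$\int_{t_0}^{t_1}\sum_i\big(D_i(-\partial)\eta\big)\Delta_{ij}\,dt=0.$$

The integrand therefore vanishes almost everywhere in $J$, simultaneously for the countable family $\eta=t^k\beta_J$. Linear combinations of this family realise any finite set of derivative values at a point of $J$. Hence, for almost every $t\in J$, the polynomial $\sum_i\Delta_{ij}(t)D_i$ is zero. Evaluating it at a root of $\chi_i$ gives $\Delta_{ij}(t)=0$. Since $j$ and the position of $J$ were arbitrary, Lemma 3 follows. ∎

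### A4. Finitely many detectors

*A4.1 Dependence on connectivity*

We use Harris' theorem in the following form [20,21]. Suppose a Markov kernel $\Pi$ satisfies $\Pi V\le V/2+C$ for some $V\ge1$. Suppose also that, on each sublevel set of $V$, the quantities $\sup_E|\Pi(x,E)-\Pi(x',E)|$ are bounded away from one. Then there is a unique invariant law $\pi$, and

$$|\Pi^k\Phi-\pi\Phi|\le C'\vartheta^kV\quad\text{whenever }|\Phi|\le V.$$

The constants $C'$ and $\vartheta<1$ depend only on the assumed bounds.

Let $\Pi_G$ be the time-one kernel of Eq. 1, with constant $G$ in a bounded set. Choose a norm in which the uncoupled deterministic time-one map contracts by a factor $\varrho<1$, and put $V=e^{\|x\|}$. The remaining displacement is Gaussian plus bounded. Hence $\Pi_GV\le CV^\varrho\le V/2+C$, and $\Pi_G(V^2)\le CV^2$.

The coupling is bounded and acts only on the noisy coordinates. By Girsanov's theorem, the path laws for $G$ and $G'$ on a fixed interval, from the same initial state, have a relative density whose variance is at most $C|G-G'|^2$. The Cauchy–Schwarz inequality then gives

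$$\Pi_G(x,E)\ge c\,\Pi_0(x,E)^2,\qquad |(\Pi_{G'}-\Pi_G)\Phi|\le C|G-G'|V\quad\text{for }|\Phi|\le V.$$

For $x$ in a ball, the nondegenerate Gaussian laws $\Pi_0(x,\cdot)$ dominate a common multiple of one probability measure. Thus $\Pi_G(x,E^c)+\Pi_G(x',E)\ge c$ for all $E$ and all $x,x'$ in the ball. Harris' theorem applies uniformly in $G$. In particular, the stationary law $\pi_G$ is unique, so the map in Theorem 3 is well defined.

For $|\Phi|\le V$, the telescoping identity

$$\pi_{G'}\Phi-\pi_G\Phi=\sum_{k\ge0}\pi_{G'}(\Pi_{G'}-\Pi_G)(\Pi_G^k\Phi-\pi_G\Phi)$$

bounds the left side in absolute value by $C|G-G'|$. Combining this with the Girsanov estimate shows that the stationary expectation of any polynomially bounded functional of a finite path segment is locally Lipschitz in $G$.

By Eq. A2, within a finite-dimensional space of filters, every $\psi$-derivative of $\nu_\psi(h_0)$ and of $\mathbb P(R<h_0)$ is such an expectation, with locally uniform bounds. Hence $T_\psi(h_0)$ and all its $\psi$-derivatives are locally Lipschitz in $(G,\psi)$.

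*A4.2 Counting dimensions*

By Lemma 2, the functionals $\ell_f$ have trivial common kernel on $\mathcal L$. Choose $r$ regular filters whose functionals form a basis of the dual space, and complete them to detectors as in Theorem 1(ii). Let $\mathcal V$ be spanned by these detectors, by $\psi_0$, and by one detector with support disjoint from all of theirs. Put $d=\dim\mathcal V$.

Let $\mathcal V_0$ be the connected component of the detectors in $\mathcal V$ that contains $\psi_0$. As in A1, it contains all positive multiples of the $r$ chosen detectors. For distinct $G,G'\in\mathcal L$, Eq. 6 then shows that the analytic function

$$H(G,G',\psi)=T^G_\psi(h_0)-T^{G'}_\psi(h_0)$$

of $\psi$ is not identically zero on $\mathcal V_0$.

Each zero of $H$ with $G\ne G'$ therefore has finite order in $\psi$. At such a point, some derivative $\partial_\psi^\alpha H$ vanishes while its derivative in one coordinate of $\psi$ does not. By A4.1, the nearby zero set of $\partial_\psi^\alpha H$ is a Lipschitz graph, which expresses that coordinate through $G$, $G'$ and the other $d-1$ coordinates. Countably many such graphs cover all these zeros.

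Put $N=2r+1$. The tuples $(\psi_1,\dots,\psi_N)\in\mathcal V_0^N$ that fail to separate some pair $G\neq G'$ are thus covered by countably many Lipschitz images of subsets of $\mathbb R^{2r+N(d-1)}$. Since $2r+N(d-1)=Nd-1$, they have Lebesgue measure zero in $\mathcal V^N$. This proves Theorem 3. ∎

### A5. Activity-dependent connectivity

We verify (H4) for a stationary solution of Eqs. 1 and 3. Fix $\Gamma\in\mathcal G$, $I=[t_0,t_1]$ and $\delta>0$. Let $O$ be the set of continuous paths $\xi$ on $I$ with $\int_I|\Theta(\xi)-\Gamma|\,dt<\delta$. It is open, and it is nonempty by the definition of $\mathcal G$. Since $\Theta$ is bounded, a path in $O$ can be altered near $t_0$ to start at any point while remaining in $O$.

The Ornstein–Uhlenbeck process obtained by setting $U=0$ therefore gives $O$ positive probability from every initial point. This probability is lower semicontinuous in the initial point, so it is bounded below on closed balls.

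Now condition on $W$. The process $W_\xi$ remains a Brownian motion in the enlarged filtration, and $U(x,\xi)$ remains a bounded adapted drift. The value $\xi(t_0)$ is a Gaussian functional of $W_\xi$ plus a bounded term, so it lies in a fixed ball with conditional probability at least $1/2$.

Given $W$ and the past at $t_0$, Girsanov's theorem and the Cauchy–Schwarz inequality bound the probability of $O$ below by a constant times the square of its Ornstein–Uhlenbeck probability. None of these constants depends on $W$, which proves (H4). ∎
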